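\documentclass[12pt]{iopart}
\usepackage{iopams}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\fh{\mathfrak{h}}
\def\fb{\mathfrak{b}}
\def\fA{\mathfrak{A}}
\def\fB{\mathfrak{B}}
\def\fD{\mathfrak{D}}
\def\ng{\mathfrak{n}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\sC{\mathsf{C}}
\def\sP{\mathsf{P}}
\def\sQ{\mathsf{Q}}
\def\la{\langle}
\def\ra{\rangle}
\def\half{{\textstyle\frac12}}
\def\pf{\noindent{\em Proof.}\ }
\def\qed{\hfill$\square$\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\paper{The KPZ Fixed Point for Stationary Single-Step Growth
with Local Quantum Coherence}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

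\begin{abstract}
  We regard the single-step growth model as an open quantum spin chain and add
  to it a Hamiltonian and a locally balanced dissipation. The added terms are
  bounded, of finite range, and conserve the magnetization. They need not be
  small and may vary arbitrarily in space and time. For the product steady
  states we prove that the measured heights converge, in the sense of finite
  dimensional distributions, to the KPZ fixed point with Brownian initial data.
  The scale factors are those of the classical model. In particular the height
  along the characteristic has the Baik-Rains limit distribution. After
  conditioning on the initial profile, the GUE and GOE Tracy-Widom
  distributions appear as iterated limits.
\end{abstract}

\section{Introduction}
An interface growing in one dimension is expected to forget almost everything
about its microscopic rules. According to KPZ scaling theory \cite{KPZ86,KMH92}
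its fluctuations at slope $u$ remember two numbers, the curvature
$\lambda=v''(u)$ of the growth velocity and the variance $A$ per unit length of
the stationary height. Along the characteristic one should have
\begin{equation}
  \label{eq:scaling}
  h(-v'(u)t,t)\simeq(v(u)-uv'(u))t
  +\mbox{sign}(\lambda)(\half|\lambda|A^2t)^{1/3}\zeta .
\end{equation}
Pr\"ahofer and Spohn \cite{PS00a,PS00b} fixed the factor $\frac12$ and found
that the law of $\zeta$ depends on the geometry. It is the GUE Tracy-Widom
distribution for a droplet, the rescaled GOE Tracy-Widom distribution for a flat
substrate, and the Baik-Rains distribution \cite{BR00} for stationary growth.
All three are marginals of one Markov process, the KPZ fixed point \cite{MQR21}.

For classical stochastic dynamics the evidence is by now strong. Convergence to
the fixed point holds for the totally asymmetric simple exclusion process
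(TASEP) and for other solvable models \cite{MQR21,DV21,ACH24}. Quastel and
Sarkar \cite{QS23} reached certain non-integrable perturbations of the TASEP.
Dauvergne and Zhang \cite[Remark 1.6]{DZ26} report preprints of December 2026
which cover most of the standard models, general exclusion processes among them.
We know these preprints only through that report.

Nothing in (\ref{eq:scaling}) refers to classical dynamics. The height
differences of a single-step interface form a spin chain, and the height is the
transferred magnetization. Thus (\ref{eq:scaling}) is also a prediction for the
counting statistics of quantum chains. Some caution is called for. The isolated
Heisenberg chain shows the KPZ two-point function \cite{LZP19}, but its measured
transfer statistics is not Baik-Rains \cite{R24}. A closer relative of a growth
process is an open chain in which coherent motion competes with driven
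incoherent hopping \cite{TWV12}, see also \cite{JKB20}. For the XXZ chain with
asymmetric hopping there is numerical evidence of KPZ scaling \cite{L26}.
Superdiffusive transport has been established for nearest neighbor coherent
hopping with translation invariant diagonal interactions \cite{S26}. We know of
no limit theorem for the height in such a system. The heights no longer form a
Markov process, and there is neither a monotone coupling nor a variational
formula.

In this note we prove (\ref{eq:scaling}) for stationary single-step growth,
together with its extension to several points and times, in the presence of
{\em any} bounded finite range Hamiltonian which conserves the magnetization. We
also allow for further dissipation subject to a local balance condition. The
added terms may be strong, disordered and time dependent. Only the deposition
rate has to be homogeneous. The two Tracy-Widom distributions are obtained by
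conditioning on the initial profile, as iterated limits. The sharp domain wall
and the N\'eel state are not covered.

Our starting point is an $L^2$ comparison with the TASEP through Duhamel's
formula and a sector condition, an idea we take from \cite{QS23}. At fixed
coupling it only shows that the error is bounded. We add two observations.
Firstly, an observable evolved by the TASEP is sensitive to the interface
essentially only in its valleys, while one evolved backwards is sensitive at
its peaks (Section \ref{sec:valleys}). A local perturbation, coherent or not,
cannot connect the two (Section \ref{sec:locality}). Hence every order of
perturbation theory vanishes in the scaling limit. Secondly, the evolution is
bounded and analytic in the coupling on a fixed complex domain. Vitali's theorem
then removes the need for a small parameter (Section \ref{sec:analytic}).

\section{The coherent single-step model}
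\label{sec:model}
A height function is a map $h:\Z\to\Z$ with $h(0)$ even and
$\sigma_x=h(x)-h(x-1)=\pm1$. We take the height functions as an orthonormal
basis and call $\sigma_x$ the spin at $x$. For an interval
$I=\{x+1,\ldots,y\}$ let $\fB(I)$ be the algebra of operators on the spins in
$I$ which commute with their sum. They act on height functions by leaving $h(z)$
unchanged for $z\leq x$ and for $z\geq y$. For example,
$J_x=\sigma_x^+\sigma_{x+1}^-$ raises a local minimum at $x$ by two units, with
result $h^x$, and gives zero if $x$ is not a local minimum.

We fix a range $R\geq2$, set $I_x=\{x+1,\ldots,x+R\}$, and write
$\cD[K]X=K^*XK-\frac12(K^*KX+XK^*K)$. Observables evolve with the Lindblad
generator
\begin{equation}
  \label{eq:generator}
  \fl \cL(t)=\sum_x\cD[J_x]+\sum_x\cK_x(t),\qquad
  \cK_x(t)=i[H_x(t),\,\cdot\,]+\sum_{j=1}^m\cD[K_{x,j}(t)].
\end{equation}
Our assumption on the coefficients is the following.

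\medskip\noindent
{\bf (A)} {\em $H_x(t)=H_x(t)^*$ and $K_{x,j}(t)$ belong to $\fB(I_x)$. They are
piecewise continuous in $t$ and bounded in norm uniformly in $x$ and $t$. For
each $x$ and $t$ one has $\sum_jK_{x,j}^*K_{x,j}=\sum_jK_{x,j}K_{x,j}^*$.}
\medskip

On functions of $h$ the first sum in (\ref{eq:generator}) generates the TASEP,
in which local minima are filled at rate one. The balance condition in (A) puts
no restriction on the Hamiltonian, and it holds for dephasing. It also holds for
the pair $\sqrt q\,J_{x+1}$, $\sqrt q\,J_{x+1}^*$, so the XXZ chain with
incoherent hopping rates $1+q$ and $q$ is included. Random fields, periodic
driving and a rate $q=q_x(t)$ are allowed as well.

The state with independent spins of mean $u\in(-1,1)$ is stationary, and in this
state $\cK_x$ does not contribute to the mean growth. Therefore
$v(u)=\frac12(1-u^2)$, $\lambda=-1$, and $A=1-u^2$. We draw $h(\cdot,0)$ from
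this measure with $h(0,0)=0$ and start the chain in the corresponding basis
vector. At finitely many later times we measure finitely many heights
projectively and call the outcomes $h(y,t)$. The infinite chain is the limit of
finite chains, which exists by the Lieb-Robinson bound \cite{NVZ11}. With
$a=(\frac12A^2)^{1/3}$ and $b=(2A)^{1/3}$ the rescaled height is
\begin{equation}
  \label{eq:rescaled}
  \fl \fh_T(x,t)=-\frac{h(y,tT)-uy-v(u)tT}{aT^{1/3}},\qquad
  y=\lfloor utT+bxT^{2/3}\rfloor .
\end{equation}
Let $\fh$ be the KPZ fixed point started from a two-sided Brownian motion $\fb$
with $\fb(0)=0$ and variance $2|x|$. For the TASEP the finite dimensional
distributions of $\fh_T$, time zero included, converge to those of $\fh$
\cite{MQR21,DV21,ACH24}.

\begin{thm}
  \label{thm:main}
  Assume (A) and $|u|<1$. Let $0=t_0<t_1<\cdots<t_p$ and let $F\subset\R$ be
  finite. As $T\to\infty$, the measured heights $\fh_T(x,t_i)$, $x\in F$,
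  $0\leq i\leq p$, converge jointly in distribution to $\fh(x,t_i)$. The
  coefficients may depend on $T$, provided $R$, $m$ and the norm bound do not.
\end{thm}

Let $S(x,y;T)$ be the covariance of $\sigma_x$ at time $T$ and $\sigma_y$ at
time zero, and let $f_{\rm KPZ}(x)=\frac14\partial_x^2\mbox{Var}\,\fh(x,1)$ be
the scaling function of \cite{PS04}.

\begin{cor}
  \label{cor:three}
  Under the same assumptions the following holds.

  \noindent(i) $\fh_T(0,1)$ converges to the Baik-Rains distribution.

  \noindent(ii) For bounded intervals $I,I'\subset\R$ and $\ell=bT^{2/3}$,
  \[
    \lim_{T\to\infty}\frac1{A\ell}\sum_{x\in uT+\ell I}\ \sum_{y\in\ell I'}
    S(x,y;T)=\int_I\int_{I'}f_{\rm KPZ}(x-y)\,dy\,dx .
  \]

  \noindent(iii) Condition on $\sup_{|x|\leq N}|\fh_T(x,0)-f_N(x)|\leq1/N$ and
  let first $T\to\infty$, then $N\to\infty$. The probability of
  $\fh_T(0,1)\leq s$ tends to $F_{\rm GUE}(s)$ if $f_N(x)=-N|x|$, and to
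  $F_{\rm GOE}(2^{2/3}s)$ if $f_N=0$.
\end{cor}

The proof is carried out in a finite system. Let $L=2\lceil T^2\rceil$ and
$M=2\lceil T^3\rceil$. Let $\Omega$ be the set of height functions with
$L$-periodic spins, where $h$ and $h+M$ are identified. Under the probability
measure $\pi$ on $\Omega$ the spins in one period are independent and equal to
$+1$ with probability $\alpha=(1+u)/2$, and $h(0)$ is independent and uniform.
We keep all $J_x$ on the ring, but only those $\cK_x$ with
$I_x\subset(-L/2,L/2]$.

All our operators on $\ell^2(\Omega)$ conserve the total spin and hence commute
with the diagonal matrix $\pi$. We set $\la X,Y\ra=\mbox{tr}(\pi X^*Y)$, with
norm $\|\cdot\|$. The dynamics preserves the algebra $\fA$ of those operators
which in addition commute with the height at $L/2$. Functions on $\Omega$ are
identified with diagonal matrices, and $Q_t$ is the TASEP semigroup acting on
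them. Since (A) is invariant under reflection of time, we may count time
backwards from the measurement. The propagator then solves
$\partial_tP_{t,s}=\cL(t)P_{t,s}$, $P_{s,s}=1$.

A function is {\em tame} if its supremum is at most a fixed power of $T$. A
quantity is {\em negligible}, written $\ng$, if it is $O(T^{-k})$ for every $k$,
uniformly in the configurations, sites and times involved. An event is {\em
overwhelming} if its complement has negligible probability. All estimates are
meant for large $T$.

\begin{thm}
  \label{thm:compare}
  Assume (A). Let $g=g_T$ be a tame function with $\|g\|\leq1$ and
  $\|Q_1g-g\|\leq T^{-1/4}$, and let $t=O(T)$. Then $\|P_{t,0}g-Q_tg\|\to0$.
\end{thm}

This is proved in the next three sections. Theorem \ref{thm:main} and its
corollary are deduced in Section \ref{sec:universality}.

\section{Valleys and peaks}
\label{sec:valleys}
This section concerns only the classical TASEP. An {\em edge} is a pair
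$e=(h,x)$, where $x\in\Z/L\Z$ is a local minimum of $h$. We set
$\nabla g(e)=g(h^x)-g(h)$, and $\|\omega\|^2=\sum_e\pi(h)|\omega(e)|^2$ for
functions on edges. Stationarity of $\pi$ gives
\begin{equation}
  \label{eq:energy}
  \int_0^\infty\|\nabla Q_tg\|^2dt\leq\|g\|^2 .
\end{equation}

When a minimum is filled, zero, one or two new minima are created. We call them
its children. A minimum counts as its own descendant until it is filled. Let
\[
  \cQ_t\omega(h,x)=\E_h\sum_y\omega(h_t,y),
\]
where $y$ runs over the minima at time $t$ which descend from $x$. The generator
of this semigroup maps $\omega$ to
\[
  \fl\qquad\sum_{y\neq x\ {\rm minimum\ of}\ h}[\omega(h^y,x)-\omega(h,x)]
  +\sum_{y\ {\rm child\ of}\ x}\omega(h^x,y)-\omega(h,x).
\]
For distinct minima $x,y$ one has
$\nabla g(h^y,x)-\nabla g(h,x)=\nabla g(h^x,y)-\nabla g(h,y)$. So for
$\omega=\nabla g$ the expression equals
$\sum_y\nabla g(h^x,y)-\sum_y\nabla g(h,y)$, which means that
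\begin{equation}
  \label{eq:intertwine}
  \nabla Q_t=\cQ_t\nabla .
\end{equation}
Each minimum at time $t$ has exactly one ancestor at time zero. By stationarity
and the Schwarz inequality we get, for any set $\cS$ of edges,
\begin{equation}
  \label{eq:schwarz}
  \fl\qquad\sum_e\pi(h)\,\cQ_t|\omega|^2(e)=\|\omega\|^2,\qquad
  |\cQ_t(1_{\cS}\omega)|^2\leq\cQ_t1_{\cS}\cdot\cQ_t|\omega|^2 .
\end{equation}
The adjoint $Q_t^*$ removes local maxima. It is conjugate to $Q_t$ under
$h(y)\mapsto-h(-y)$, which preserves $\pi$ and reverses the order of the spins.
Hence $\nabla Q_t^*=\tilde\cQ_t\nabla$, where the conjugate $\tilde\cQ_t$ of
$\cQ_t$ also satisfies (\ref{eq:schwarz}).

We work at an intermediate time scale $\tau$ and allow for a small slack $r$,
\begin{equation}
  \label{eq:scales}
  \tau=\lfloor T^\delta\rfloor,\qquad r=\tau^\kappa,\qquad
  0<\delta\leq1/100 .
\end{equation}
Here $\delta$ is fixed and $\kappa>0$ is a small absolute constant. In factors
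$r^C$ the exponent $C$ is absolute, in particular independent of $\kappa$. The
distance between $(h,x)$ and $(h',x')$ is the larger of $|x-x'|$ and
$\sup_y|h(y)-h'(y)|$, minimized over representatives. The weight
\[
  w(e)=\tau^{-1}+\max\{\tilde\cQ_\tau1(e'):\mbox{dist}(e,e')\leq r\}
\]
measures how sensitive the backward evolution can be near $e$. The forward
evolution avoids the places where $w$ is not small.

\begin{prop}
  \label{prop:valley}
  Let $c_0=1/5000$ and $s=\tau^{1/2}$. If $\kappa$ is small enough, every tame
  $\omega$ satisfies
  \[
    \|w^{1/2}\cQ_{\tau+s}\omega\|\leq
    \tau^{-c_0}(\|\omega\|+\|\cQ_s\omega\|)+\ng .
  \]
\end{prop}

To prove this we bound the survival probability of a minimum by the probability
that a random walk stays above the interface. Let $t\in\{\tau^{1/2},\tau\}$ and
$n=\lfloor r^{-10}t^{2/3}\rfloor$. Given a sequence of $n$ signs, let $N_k^\pm$
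count the signs $\pm$ among the first $k$. With independent standard Brownian
motions $W_\pm$ we define
\begin{eqnarray*}
  \mu_k=\frac{N_k^+}{\alpha}-\frac{N_k^-}{1-\alpha},\qquad
  \xi_k=\frac{W_+(N_k^+)}{\alpha}-\frac{W_-(N_k^-)}{1-\alpha},\\
  q^\pm=\P\{\pm(\mu_k+\xi_k)\geq-r^2\mbox{ for all }k\leq n\}.
\end{eqnarray*}
Thus $q^\pm$ are functions of the signs. Part (b) below is a quantitative form
of the fact that a quenched random wall is harder to avoid than a flat one
\cite{MM18}.

\begin{lem}
  \label{lem:walk}
  (a) For every sequence of signs, $q^+q^-\leq r^{15}t^{-2/3}$.

  \noindent(b) For independent signs of mean $u$,
  $\P\{q^\pm>r^9t^{-2/5}\}\leq rt^{-1/1200}$.
\end{lem}

\pf
(a) By Pr\'ekopa's theorem \cite{P73}, the function
$\varphi(\mu)=\P\{\mu_k+\xi_k\geq-r^2,\ k\leq n\}$ is log-concave on $\R^n$ for
a fixed law of $\xi$. Since $\xi$ is symmetric,
$q^+q^-=\varphi(\mu)\varphi(-\mu)\leq\varphi(0)^2$. Now $\xi$ is a Brownian
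motion sampled at times whose spacings are bounded above and below. The
reflection principle gives $\varphi(0)\leq Cr^2n^{-1/2}$.

(b) We treat $q^+$, the other case being the same. With random signs,
$(\mu_k,\xi_k)$ is a centered planar random walk with exponential moments and
covariance $(\alpha(1-\alpha))^{-1}$ times the identity. By strong approximation
\cite{Z98} it stays within $r$ of a planar Brownian motion up to time $n$, with
overwhelming probability. Interpolate linearly, divide space by $3r^2$, and
rescale time so that this motion becomes a standard one, $(W,W')$, on $[0,n']$.
Here $n'$ is of order $n/r^4$. Then $|\mu-W|\leq1$, and the event defining $q^+$
implies $W+W'\geq-1$ on $[0,n']$.

The functional $Z(f)=\int_1^{n'}y^{-1/2}df(y)$ obeys $|Z(f)|\leq2\sup|f|$, and
$Z(W)$ is Gaussian with variance $\log n'$. Hence the event
$\Gamma=\{Z(\mu)\leq\frac1{20}\log n'+2\}$, which depends only on the signs,
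fails with probability at most $n'^{-1/800}+\ng$. Girsanov's formula yields
\begin{eqnarray*}
  \fl\qquad\E[q^+;\Gamma]&\leq&Cn'^{1/20}\,
  \E[e^{-Z(W)/\sqrt2};\,W+W'\geq-1\mbox{ on }[1,n']]+\ng\\
  \fl&\leq&Cn'^{1/20+1/4}\,\P\{Y(y)>\sqrt y\mbox{ on }[1,n']\}+\ng,
\end{eqnarray*}
where $Y=2+(W+W')/\sqrt2$. Call the last event $\Gamma'$. On $\{Y(1)>1\}$ we
stop the martingale $Y(y)^2-y$ at its first zero after time one and obtain
$3n'\,\P\{\Gamma',\,Y(n')\geq2\sqrt{n'}\}\leq5$. Both events are increasing in
$Y$, and the second has probability bounded below. By the FKG inequality
$\P(\Gamma')\leq C/n'$. Thus $\E[q^+;\Gamma]\leq Cn'^{-7/10}$, and Markov's
inequality at the level $n'^{-3/5}\leq r^9t^{-2/5}$ concludes the proof.
\qed

For a pair $e=(h,x)$ let $q_{\rm r}^\pm$ belong to the signs
$\sigma_{x+1},\sigma_{x+2},\ldots$ and $q_{\rm l}^\pm$ to
$\sigma_x,\sigma_{x-1},\ldots$. We set $q_t(e)=q_{\rm r}^+q_{\rm l}^-$ and
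$\tilde q_t(e)=q_{\rm r}^-q_{\rm l}^+$. The first is large in a valley and the
second at a peak. By Lemma \ref{lem:walk}(a),
\begin{equation}
  \label{eq:product}
  q_t(e)\,\tilde q_t(e)\leq r^{30}t^{-4/3}.
\end{equation}
We call $h$ {\em regular} if $|h(y)-h(y')-u(y-y')|\leq r|y-y'|^{1/2}$ whenever
$|y-y'|\leq L$. Under $\pi$ this is an overwhelming event.

\begin{lem}
  \label{lem:survival}
  Let $e=(h,x)$ with $h$ regular, and let $e'=(h',x')$ be an edge within
  distance $r$ of $e$. With overwhelming probability all descendants of $e'$ at
  time $t$ lie within $r^2t^{2/3}$ of $x'+ut$. The probability that there is a
  descendant is at most $2q_t(e)+\ng$. The same holds for the backward
  evolution, with $x'-ut$ and $\tilde q_t(e)$.
\end{lem}

\pf
We use the comparison with stationary last passage percolation, as in
\cite{CP15,BBS20}. The vertices are the points $(y,k)$ with $y+k$ even, and paths
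take steps ${\bf e}_\pm=(\pm1,1)$. The vertices carry independent exponential
weights $\vartheta_z$ of mean one, the waiting times of the minima. Let $G(v,z)$
be the largest weight of a path from $v$ to $z$, and let $v_y=(y,h'(y))$. A
vertex $z$ is filled at time $\max_yG(v_y,z)$, and its ancestor is the maximizing
$y$. With overwhelming probability only vertices within distance $Ct$ of
$v_{x'}$ matter, and their weights are at most $r$. In particular the ring may be
replaced by the line.

For $0<\beta<1$ let ${\bf d}_\beta=\beta^2{\bf e}_++(1-\beta)^2{\bf e}_-$ and
$\Lambda_\beta(i{\bf e}_++j{\bf e}_-)=i/\beta+j/(1-\beta)$. Then
$\Lambda_\beta({\bf d}_\beta)=1$, the first coordinate of ${\bf d}_\alpha$ is
$u$, and
\begin{equation}
  \label{eq:shape}
  \fl\qquad(\sqrt i+\sqrt j)^2=\Lambda_\beta(i{\bf e}_++j{\bf e}_-)
  -\frac{((1-\beta)\sqrt i-\beta\sqrt j)^2}{\beta(1-\beta)} .
\end{equation}
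We need three known facts.

\begin{itemize}
\item For $z-v=i{\bf e}_++j{\bf e}_-$ with $i+j\leq Ct$, it is overwhelming that
  $G(v,z)\leq(\sqrt i+\sqrt j)^2+rt^{1/2}$. If $i/j$ is bounded away from $0$
  and $\infty$, it is overwhelming that
  $|G(v,z)-(\sqrt i+\sqrt j)^2|\leq rt^{1/3}$ \cite{J00,LR10}.
\item The Busemann function $B^\beta(v,v')=\lim[G(v,z)-G(v',z)]$, with
  $z\to\infty$ in direction ${\bf d}_\beta$, exists. It satisfies
  $B^\beta(v,z)\geq G(v,z)-\vartheta_z$, with equality along an infinite path
  $\gamma_v^\beta$ from $v$. Its increments along any height function are
  independent, and $B^\beta(v,v+{\bf e}_+)$, $B^\beta(v,v+{\bf e}_-)$ are
  exponential with rates $\beta$, $1-\beta$ \cite{S18}.
\item If $\beta'>\beta$, then along any height function the increments of
  $B^{\beta'}$ to the left of a given site are independent of those of $B^\beta$
  to the right \cite[Theorem 2.1]{Sh23}.
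\end{itemize}

The following geometric statements hold with overwhelming probability. Let $z$
be a descendant at time $t$, so that $t<G(v_{x'},z)\leq t+r$. Choose $y$ and
$t'\geq0$ with $z-v_y=t'{\bf d}_\alpha+O(1)$ and set $\Delta=|y-x'|$. Regularity
gives $|\Lambda_\alpha(v_y-v_{x'})|\leq Cr\Delta^{1/2}$. Since $x'$ is the
maximizer, (\ref{eq:shape}) implies
\begin{equation}
  \label{eq:wander}
  t'-Crt^{1/3}\leq G(v_{x'},z)\leq
  t'+Cr\Delta^{1/2}-c\Delta^2/t+Crt^{1/2}.
\end{equation}
So $\Delta=o(t)$ and $t'=t+o(t)$. The direction of $z-v_{x'}$ is then close to
${\bf d}_\alpha$, and the last term improves to $Crt^{1/3}$. It follows that
$|z-v_{x'}-t{\bf d}_\alpha|\leq Crt^{2/3}$, which is the first claim.

Now let $\beta=\alpha_\pm=\alpha\pm r^3t^{-1/3}$ and $|y-x'|\leq n$. The path
$\gamma^\beta_{v_y}$ crosses the horizontal level of $z$ at a maximizer of
$z'\mapsto G(v_y,z')-\vartheta_{z'}-B^\beta(v_y,z')$. Along this level the
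increments of $B^\beta$ and $\Lambda_\beta$ over a distance $\Delta$ differ by at
most $r\Delta^{1/2}$. The computation in (\ref{eq:wander}) puts the crossing
within $Crt^{2/3}$ of the ray $v_y+\R_+{\bf d}_\beta$. Therefore
$\gamma_{v_y}^{\alpha_-}$ passes to the left of $z$ and
$\gamma_{v_y}^{\alpha_+}$ to the right.

For $y>x'$ the path $\gamma_{v_y}^{\alpha_-}$ must then meet the maximal path
from $v_{x'}$ to $z$, say at $z'$. Thus
\[
  \fl\qquad0\geq G(v_y,z)-G(v_{x'},z)\geq G(v_y,z')-G(v_{x'},z')
  \geq B^{\alpha_-}(v_y,v_{x'}).
\]
The same argument applies on the left. Hence survival implies
\[
  \fl\qquad B^{\alpha_-}(v_{x'},v_{x'+k})\geq0\quad\mbox{and}\quad
  B^{\alpha_+}(v_{x'-k},v_{x'})\leq0\quad\mbox{for all }k\leq n .
\]
These two walks are built from $2n$ independent exponential variables. Replacing
$\alpha_\pm$ by $\alpha$ costs at most a factor $2$ and a negligible error,
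because the logarithm of the likelihood ratio is $O(r^3t^{-1/3}\cdot
r\sqrt n)=o(1)$ with overwhelming probability.

Each walk is now the sum of the first $N_k^+$ terms of one exponential sequence,
minus the sum of the first $N_k^-$ terms of another. The counts $N_k^\pm$ for
$e'$ and for $e$ differ by $O(r)$. We apply strong approximation \cite{Z98} to
the four sequences separately. With overwhelming probability each walk then stays
within $r^2$ of the corresponding $\mu_k+\xi_k$ for $e$. This gives the bound
$2q_t(e)+\ng$. Conjugation interchanges right and left, and so replaces $q_t$ by
$\tilde q_t$.
\qed

\noindent{\em Proof of Proposition \ref{prop:valley}.}
For an edge $e$ with regular $h$, Lemma \ref{lem:survival} gives
\begin{equation}
  \label{eq:counts}
  \fl\qquad\cQ_t1(e)\leq r^Ct^{2/3}q_t(e)+\ng,\qquad
  w(e)\leq2\tau^{-1}+r^C\tau^{2/3}\tilde q_\tau(e).
\end{equation}
With (\ref{eq:product}) this shows that $w\,\cQ_\tau1\leq r^C$. The additional
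gain comes from the fact that valleys are sparse.

Let $\cS=\{q_s>r^{18}s^{-4/5}\}$. The event $(h,y)\in\cS$ depends on at most
$\tau^{1/3}$ consecutive spins. By Lemma \ref{lem:walk}(b) its probability is at
most $2r\tau^{-1/2400}$. We split the sites into residue classes and apply
Hoeffding's inequality. It shows that, with overwhelming $\pi$-probability, every
interval of length $2r^2\tau^{2/3}$ contains at most $r^C\tau^{2/3-1/2400}$ such
sites $y$. By stationarity and Markov's inequality, for all $h$ outside a
negligible set the configuration $h_\tau$ has this property with overwhelming
probability. For regular $h$ outside that set, Lemma \ref{lem:survival} yields
$\cQ_\tau1_{\cS}\leq r^C\tau^{2/3-1/2400}q_\tau+\ng$. Altogether we have for
these $h$
\[
  \fl\qquad w\,\cQ_\tau1\leq r^C,\qquad
  w\,\cQ_\tau1_{\cS}\leq r^C\tau^{-1/2400},\qquad
  1_{\cS^c}\cQ_s1\leq r^C\tau^{-1/15}.
\]
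The other $h$ contribute negligibly, since $\omega$ is tame and there are never
more than $L$ descendants. Let $\omega_1=\cQ_s\omega$. From (\ref{eq:schwarz}) we
obtain $\|1_{\cS^c}\omega_1\|\leq r^C\tau^{-1/30}\|\omega\|+\ng$ and
\[
  \|w^{1/2}\cQ_\tau\omega_1\|\leq
  r^C\tau^{-1/4800}\|\omega_1\|+r^C\|1_{\cS^c}\omega_1\|+\ng .
\]
For small $\kappa$ this is the claim.
\qed

From now on we fix such a $\kappa$, with $\kappa\leq c_0/6$.

\section{Locality}
\label{sec:locality}
We return to the quantum chain. On the ring there are as many maxima as minima,
so $\sum_xJ_x^*J_x=\sum_xJ_xJ_x^*$. Together with (A) this shows that the adjoint
of $\cL(t)$ is again a Lindblad generator, with coefficients $J_x^*$, $-H_x$ and
$K_{x,j}^*$. In particular $\pi$ is stationary. Expanding the commutators one
finds
\begin{equation}
  \label{eq:dirichlet}
  \fl\qquad-2\,\mbox{Re}\la X,\cL(t)X\ra\geq\fD(X),\qquad
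  \fD(X)=\sum_x\|[J_x,X]\|^2=\sum_x\|[J_x^*,X]\|^2 .
\end{equation}
Indeed $\fD$ is the contribution of $\sum_x\cD[J_x]$, and $\cK_x$ contributes
$\sum_j\|[K_{x,j},X]\|^2$. For a function $g$ one has $\fD(g)=\|\nabla g\|^2$.

Deposition does not distinguish the two fully polarized states of $I_x$. We
therefore move their contribution into the reference dynamics. Let $\Pi_x$
project onto these two states, and let $\cK_x^0$ be built from $H_x\Pi_x$ and
$K_{x,j}\Pi_x$, which are diagonal. We set
\[
  \cL_0=\sum_x\cD[J_x]+\sum_x\cK_x^0,\qquad V_x=\cK_x-\cK_x^0,\qquad
  V=\sum_xV_x .
\]
The generator $\cL_0(t)$ satisfies (A) too. Its propagator $Q_{t,s}$ and the
adjoint $Q_{t,s}^*$ preserve the diagonal matrices, on which they equal $Q_{t-s}$
and $Q_{t-s}^*$. Hence they also preserve the matrices with zero diagonal. This
splitting is familiar from dissipative hopping models \cite{EP20}.

Let $\sC_x$ be the orthogonal projection onto the commutant of
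$\{J_y,J_y^*:x<y<x+R\}$. It is an average of conjugations by unitaries from
$\fB(I_x)$.

\begin{lem}
  \label{lem:sector}
  (a) One has $V_x=(1-\sC_x)V_x(1-\sC_x)$ and
  \begin{equation}
    \label{eq:localgap}
    \|(1-\sC_x)X\|^2\leq C\sum_{x<y<x+R}(\|[J_y,X]\|^2+\|[J_y^*,X]\|^2).
  \end{equation}
  Consequently $|\la Y,VX\ra|\leq C\,\fD(Y)^{1/2}\fD(X)^{1/2}$.

  \noindent(b) The off-diagonal part $X'$ of $X\in\fA$ satisfies
  $\|X'\|^2\leq C\fD(X)$ and $\|Q_{t,s}^*X'\|\leq e^{-c(t-s)}\|X'\|$.
\end{lem}

\pf
(a) The operators $J_y^*J_y$ and $J_yJ_y^*$ indicate the minima and the maxima.
These determine a configuration on $I_x$ unless it is fully polarized. Moreover
the $J_y$ and $J_y^*$ connect all configurations of equal total spin. So they
generate every element of $\fB(I_x)(1-\Pi_x)$.

Thus if $X=\sC_xX$, then $X$ commutes with $\Pi_x$, with $H_x(1-\Pi_x)$, and with
$K'=K_{x,j}(1-\Pi_x)$ and its adjoint. It follows that $\cD[K']X=0$ and that the
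cross terms between $K'$ and $K_{x,j}\Pi_x$ vanish. Therefore $V_xX=0$, and in
the same way $V_x^*X=0$. The two sides of (\ref{eq:localgap}) come from quadratic
forms on the $2^R\times2^R$ matrices with the same kernel. They are comparable,
and remain so after tensoring with the other degrees of freedom. The weight $\pi$
plays no role, since it is constant at given total spin.

(b) If $h\neq h'$ and $X(h,h')\neq0$, then $h$ and $h'$ have different spins but
the same total spin. Hence some site is a minimum, or a maximum, for exactly one
of them. This gives
\[
  \|X'\|^2\leq\sum_y(\|[J_y^*J_y,X]\|^2+\|[J_yJ_y^*,X]\|^2)\leq C\fD(X).
\]
The decay follows from (\ref{eq:dirichlet}) for $\cL_0$.
\qed

Next we need two finite speed estimates. Let $\Phi$ be the propagator, over a
time at most $r^{1/2}$, of a generator which at each instant is either $\cL$ or
$\cL_0$. The map $\Phi$ is completely positive and unital, and the stochastic
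matrix $p(h,h')=\la h|\Phi(|h'\ra\la h'|)|h\ra$ preserves $\pi$. Let $I_x^k$ be
$I_x$ enlarged by $kR$ sites on each side, and let $k_*=\lfloor r/(20R)\rfloor$.
For a function $g$ let $\bar g_x$ be its average over all rearrangements of the
spins in $I_x^{k_*}$, the heights outside being fixed.

\begin{lem}
  \label{lem:speed}
  (a) Under $p(h,\cdot)$ it is overwhelming that $\sup_y|h'(y)-h(y)|\leq r/4$.

  \noindent(b) For tame $g$, the operator norm of $(1-\sC_x)\Phi\bar g_x$ is
  negligible.
\end{lem}

\pf
(a) Fix $h$ and $y$, and let $X(h')=\exp|h'(y)-h(y)|$, the distance being taken
modulo $M$. Only boundedly many coefficients fail to commute with $X$, and each
changes the height at $y$ by a bounded amount. Hence $X^{-1/2}(\cL X)X^{-1/2}$ is
bounded and $\cL X\leq CX$. The same holds for $\cL_0$. By positivity
$\Phi X\leq\exp(Cr^{1/2})X$. Now use Markov's inequality and sum over $y$ in one
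period.

(b) This is the Lieb-Robinson iteration. Let $X_t$ be the evolution of
$\bar g_x$, and let $a_k(t)$ be its distance in operator norm from the commutant
of $\fB(I_x^k)$. Then $a_k(0)=0$ for $k\leq k_*$. The terms of the generator
which do not straddle an end of $I_x^k$ generate contractions which preserve this
commutant. The remaining terms are bounded in number and vanish on the commutant
of $\fB(I_x^{k+1})$. Duhamel's formula gives $a_k(t)\leq C\int_0^ta_{k+1}(s)ds$
for $k<k_*$. Thus $a_0(t)\leq(Ct)^{k_*}\sup|g|/k_*!$, which is negligible for
$t\leq r^{1/2}$. Finally $\sC_x$ is a contraction which fixes the commutant of
$\fB(I_x)$.
\qed

The next estimate reduces the coherent dynamics to the classical weight $w$.

\begin{prop}
  \label{prop:local}
  For every tame function $g$, every $f\in\fA$ and every time $s$,
  \[
    |\la f,Q_{s+\tau,s}V(s)\Phi g\ra|\leq
    \fD(f)^{1/2}\,(r^2\|w^{1/2}\nabla g\|+\ng).
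  \]
\end{prop}

\pf
By Lemma \ref{lem:sector}(b) the off-diagonal part of $f$ contributes at most
$\ng\,\fD(f)^{1/2}$. The two parts of $f$ are orthogonal for $\fD$, so we may
assume that $f$ is a function.

Let $w_x(h)$ be $\tau^{-1}$ plus the maximum of $\tilde\cQ_\tau1(h',y)$ over the
edges with $x<y<x+R$ for which $h'$ is a rearrangement of $h$ within $I_x$. An
empty maximum is zero. The function $w_x$ commutes with $\fB(I_x)$. Hence left
multiplication by $w_x$ commutes with $V_x$ and $\sC_x$, and
\[
  \fl\qquad|\la Q_\tau^*f,V_x\Phi g\ra|\leq
  C\,\|(1-\sC_x)w_x^{-1/2}Q_\tau^*f\|\;\|w_x^{1/2}(1-\sC_x)\Phi g\| .
\]
By (\ref{eq:localgap}), and by (\ref{eq:schwarz}) for $\tilde\cQ_\tau$, the
squares of the first factors sum to at most $C\|\nabla f\|^2$.

Let $g_x=g-\bar g_x$. By Lemma \ref{lem:speed}(b) the second factor is at most
$\|w_x^{1/2}\Phi g_x\|+\ng$. The Kadison-Schwarz inequality
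$(\Phi g_x)(\Phi g_x)^*\leq\Phi|g_x|^2$ gives
\[
  \|w_x^{1/2}\Phi g_x\|^2\leq\sum_{h,h'}\pi(h)\,w_x(h)\,p(h,h')\,|g_x(h')|^2 .
\]
Let $w_x^+(h')$ be the maximum of $w_x$ over all $h$ which are within $r/4$ of
some rearrangement of $h'$ in $I_x^{k_*}$. By Lemma \ref{lem:speed}(a) the last
sum is at most $\|(w_x^+)^{1/2}g_x\|^2+\ng$.

The weight $w_x^+$ is invariant under those rearrangements. We may therefore
apply the Poincar\'e inequality for nearest neighbor exchanges on an interval,
whose constant is $C|I|^2$ uniformly in the total spin \cite{Q92}. Moreover
$w_x^+(h)\leq w(h,y)$ for all minima $y\in I_x^{k_*}$. Thus
\[
  \|(w_x^+)^{1/2}g_x\|^2\leq
  Cr^2\sum_{(h,y):\,y\in I_x^{k_*}}\pi(h)\,w(h,y)\,|\nabla g(h,y)|^2 .
\]
The sum over $x$ is at most $Cr^3\|w^{1/2}\nabla g\|^2$, and the Schwarz
inequality concludes the proof.
\qed

\section{Analytic continuation}
\label{sec:analytic}
We now prove Theorem \ref{thm:compare}. Let $\sP_j=P_{j+1,j}$, $\sQ_j=Q_{j+1,j}$
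and
\begin{equation}
  \label{eq:duhamel}
  D_j=\sP_j-\sQ_j=\int_j^{j+1}Q_{j+1,s}V(s)P_{s,j}\,ds .
\end{equation}
The losses of norm in one step are
\[
  \fl E_j(X)=\|X\|^2-\|\sQ_jX\|^2,\quad
  E_j^*(X)=\|X\|^2-\|\sQ_j^*X\|^2,\quad
  E_j^P(X)=\|X\|^2-\|\sP_jX\|^2 .
\]
For the moment we drop the index $j$. By (\ref{eq:dirichlet}) each loss dominates
the time integral of $\fD$ along the corresponding evolution. Lemma
\ref{lem:sector}(a) thus gives $|\la Y,DX\ra|^2\leq CE^*(Y)E^P(X)$, and in
particular $\|DX\|^2\leq CE^P(X)$. Since $0\leq\sQ^*\sQ\leq1$, we also have
$E^*(\sQ X)\leq E(X)$. Therefore
\[
  \fl\qquad E(X)-E^P(X)=2\,\mbox{Re}\la\sQ X,DX\ra+\|DX\|^2
  \leq C(E(X)E^P(X))^{1/2}+CE^P(X).
\]
So $E\leq CE^P$. Interchanging the two dynamics gives $E^P\leq CE$. We conclude
that
\begin{equation}
  \label{eq:sector}
  \fl\qquad|\la Y,DX\ra|^2\leq CE^*(Y)E(X),\qquad
  |\la\sQ X,DX\ra|+\|DX\|^2\leq CE(X).
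\end{equation}

For $0\leq\theta\leq1$, convexity gives
$\|(\sQ+\theta D)X\|^2\leq\|X\|^2-cE(X)$. By (\ref{eq:sector}), a small complex
change $\varepsilon$ of $\theta$ changes the left side by at most
$C|\varepsilon|E(X)$. Hence there is a connected complex neighborhood
$\mathcal O$ of $[0,1]$, independent of $T$ and $j$, on which
$\sQ_j+\theta D_j$ is a contraction.

Let $U_j^0=Q_jg$. The hypothesis on $g$ implies $E_j(U_j^0)\leq2T^{-1/4}$, and
thus
\begin{equation}
  \label{eq:onestep}
  \|D_jU_j^0\|\leq CT^{-1/8}.
\end{equation}
The same bound holds for an incomplete step, so we may take $t=k$ to be an
integer. We may also replace $\sP_j$ by $\sQ_j$ for $j<k_0=\lceil T^{1/10}\rceil$.
By telescoping, this changes $P_{k,0}g$ by at most $Ck_0T^{-1/8}=o(1)$. From now
on $D_j=0$ for $j<k_0$.

Take any unit vectors $f_T\in\fA$ and consider
\[
  \Psi_T(\theta)=\la f_T,(\sQ_{k-1}+\theta D_{k-1})\cdots(\sQ_0+\theta D_0)g
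  -Q_kg\ra .
\]
These functions are holomorphic and bounded by $2$ on $\mathcal O$, and they
vanish at zero. We will show that each Taylor coefficient at zero tends to zero.
By Vitali's theorem $\Psi_T(1)\to0$, which is Theorem \ref{thm:compare}.

For sequences $U=(U_j)_{j\leq k}$ and $Y=(Y_j)_{j<k}$ in $\fA$ we define
\[
  [U]^2=\max_j\|U_j\|^2+\sum_{j<k}E_j(U_j),\qquad[Y]_*^2=\sum_{j<k}y_j^2,
\]
where $y_j$ is the least constant such that
$|\la f,Y_j\ra|\leq y_jE_j^*(f)^{1/2}$ for all $f\in\fA$. Let
$(\cG Y)_j=\sum_{i<j}Q_{j,i+1}Y_i$ and $(DU)_j=D_jU_j$. The sequence $U=\cG Y$
solves $U_{j+1}=\sQ_jU_j+Y_j$, and so
\[
  \|U_{j+1}\|^2\leq\|U_j\|^2-E_j(U_j)+2y_jE_j(U_j)^{1/2}+y_j^2 .
\]
Summing over $j$, and using (\ref{eq:sector}) for the second bound, we find
\begin{equation}
  \label{eq:bounded}
  [\cG Y]\leq C[Y]_*,\qquad[DU]_*\leq C[U].
\end{equation}

Fix $n\geq1$. The $n$-th Taylor coefficient of $\Psi_T$ is
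$\la f_T,((\cG D)^nU^0)_k\ra$. We truncate the memory of the $n$ factors at well
separated scales,
\[
  \tau_l=\lfloor T^{\delta_l}\rfloor,\qquad\delta_n=1/100,\qquad
  \delta_{l-1}=\kappa\delta_l/(4n).
\]
Let $\cG^\tau$ be defined as $\cG$ with the sum restricted to $j-\tau\leq i<j$,
and let $U^l=\cG^{\tau_l}DU^{l-1}$. From (\ref{eq:onestep}) and $\|D_j\|\leq2$ we
get
\[
  \|U_k^n\|\leq CT^{-1/8}\prod_{l\leq n}2\tau_l\to0 .
\]
By (\ref{eq:bounded}) the map $\cG D$ is bounded in the norm $[\,\cdot\,]$. It
therefore remains to prove that
\begin{equation}
  \label{eq:truncation}
  [(\cG-\cG^{\tau_l})DU^{l-1}]\to0,\qquad1\leq l\leq n .
\end{equation}

Write $\tau=\tau_l$, with $r$ and $w$ as in Section \ref{sec:valleys}. The
sequence in (\ref{eq:truncation}) is $\cG Y$, where
$Y_{i+\tau}=Q_{i+1+\tau,i+1}D_iU_i^{l-1}$ for $i\geq k_0$ and all other entries
vanish. By (\ref{eq:duhamel}),
\[
  \fl\qquad\la f,Y_{i+\tau}\ra=\int_i^{i+1}
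  \la f_s,Q_{s+\tau,s}V(s)P_{s,i}U_i^{l-1}\ra\,ds,\qquad
  f_s=Q^*_{i+1+\tau,s+\tau}f,
\]
and $\int_i^{i+1}\fD(f_s)ds\leq E_{i+\tau}^*(f)$.

Expand each $D$ in $P_{s,i}U_i^{l-1}$ as $\sP-\sQ$. This produces at most
$\prod_{l'<l}2\tau_{l'}\leq r^{1/2}$ terms. In each of them the dynamics agrees
with the reference dynamics up to time $i-\sum_{l'<l}\tau_{l'}\geq s-r^{1/2}$.
Hence each term has the form $\pm\Phi Q_{s-r^{1/2}}g$, with $\Phi$ as in Section
\ref{sec:locality}. Note that $s-r^{1/2}\geq2\tau$, because $i\geq k_0$.
Proposition \ref{prop:local} now gives
\[
  [Y]_*^2\leq Cr^5\int_{2\tau}^k\|w^{1/2}\nabla Q_sg\|^2ds+\ng .
\]
By (\ref{eq:intertwine}), Proposition \ref{prop:valley} and (\ref{eq:energy}),
the integral is at most $C\tau^{-2c_0}+\ng$. Since $\kappa\leq c_0/6$, we obtain
$[Y]_*\to0$. This proves (\ref{eq:truncation}) and Theorem \ref{thm:compare}.
\qed

\section{Universality}
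\label{sec:universality}
\noindent{\em Proof of Theorem \ref{thm:main}.}
We may assume $0\in F$ and $p\geq1$. Let $\phi_0,\ldots,\phi_p$ be real Lipschitz
functions of compact support on $\R^F$. In view of the known limit for the TASEP,
it suffices to show that
\begin{equation}
  \label{eq:correlation}
  \Theta_T(z)=\E\prod_{i=0}^p\phi_i((\fh_T(x,t_i)+z)_{x\in F})
\end{equation}
differs at $z=0$ by $o(1)$ from its TASEP counterpart $\Theta_T^0(z)$.

We first pass to the finite system. Regard $h(0)$ as a counter attached to the
origin. Then the generator is local, and all measured observables are supported
within distance $CT$ of the origin. By the Lieb-Robinson bound \cite{NVZ11},
modifying the generator at distances of order $T^2$ has a negligible effect up to
times $O(T)$. Reading heights modulo $M$ is harmless too, since by the argument
of Lemma \ref{lem:speed}(a) they move by $O(T)$ with overwhelming probability.

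Let $g_i$ be the function on $\Omega$ obtained by inserting the rescaling
(\ref{eq:rescaled}) for time $t_i$ into $\phi_i$, where we use the representative
with $-M/2<h(0)\leq M/2$. For given spins, $g_i$ vanishes except for
$O(T^{1/3})$ values of $h(0)$. Its Lipschitz constant in the finitely many
relevant heights is $O(T^{-1/3})$, and in unit time each height of the TASEP
jumps at most a Poisson number of times. Let $\nu^2=T^{1/3}/M$. Averaging over
$h(0)$ we get $\|g_i\|\leq C\nu$ and $\|Q_1g_i-g_i\|\leq CT^{-1/3}\nu$. For any
function $f$ the Schwarz inequality gives
$|Q_1(g_if)-g_iQ_1f|\leq CT^{-1/3}(Q_1|f|^2)^{1/2}$, and hence
\[
  \|Q_1(g_if)-g_if\|\leq CT^{-1/3}\|f\|+C\|Q_1f-f\| .
\]
Define $f_p=g_p$ and $f_{i-1}=g_{i-1}Q_{(t_i-t_{i-1})T}f_i$. By induction each
$f_i/(C\nu)$ satisfies the hypotheses of Theorem \ref{thm:compare}.

In the quantum chain the $i$-th measurement acts on observables by
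$\mathcal M_iX=g_i\sum_\eta\Xi_\eta X\Xi_\eta$, where $\Xi_\eta$ projects onto
the outcome $\eta$. This map preserves $\fA$, has norm at most $\sup|\phi_i|$,
and multiplies functions by $g_i$. Let $P^{(i)}$ be the propagator between the
times $t_{i-1}T$ and $t_iT$. We set $X_p=g_p$ and
$X_{i-1}=\mathcal M_{i-1}P^{(i)}X_i$. Theorem \ref{thm:compare} gives
inductively $\|X_i-f_i\|=o(\nu)$, and finally
\[
  \la g_0,P^{(1)}X_1\ra-\la g_0,Q_{t_1T}f_1\ra=o(\nu^2).
\]
The two terms are the expectations of $\prod_i\phi_i$ with a uniformly
distributed initial height $h(0)$. Both dynamics commute with vertical shifts, so
the last display says that
\[
  T^{-1/3}\sum_{z\in2a^{-1}T^{-1/3}\Z}(\Theta_T(z)-\Theta_T^0(z))\to0 .
\]
Recall that $\fh_T(0,0)=0$. Multiplying $\phi_0$ by a Lipschitz function $\psi$
of its coordinate $x=0$ therefore inserts the factor $\psi(z)$ into this sum. The
functions $\Theta_T$ and $\Theta_T^0$ are Lipschitz uniformly in $T$. Letting
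$\psi$ concentrate at zero, we obtain $\Theta_T(0)-\Theta_T^0(0)\to0$.
\qed

\noindent{\em Proof of Corollary \ref{cor:three}.}
Given $\fb$, the variable $\fh(0,1)$ is distributed as
$\sup_x(\fb(x)+\cA(x)-x^2)$, with $\cA$ an independent Airy$_2$ process
\cite{MQR21}. Averaged over $\fb$ this is the Baik-Rains distribution
\cite{CFS18}, which proves (i).

The double sum in (ii) is the covariance of two height increments. By
stationarity their rescaled fourth moments are bounded, so Theorem
\ref{thm:main} implies convergence of the covariance. By polarization the
covariance of the corresponding increments of $\fh$ is
$2\int_I\int_{I'}f_{\rm KPZ}(x-y)\,dy\,dx$, and $2a^2=Ab$.

For (iii), Donsker's theorem and Theorem \ref{thm:main} give joint convergence
of the initial profile, locally uniformly, and of $\fh_T(0,1)$. The conditioning
event has positive Wiener measure and a null boundary. So we may pass to the
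limit $T\to\infty$ at fixed $N$. Outside $[-N,N]$ the conditioned $\fb$ continues
as a Brownian motion from a value at most $1/N$. As $N\to\infty$, the supremum
over this region tends to $-\infty$ in probability. The supremum over $[-N,N]$
tends to $\cA(0)$ in the first case and to $\sup_x(\cA(x)-x^2)$ in the second.
Their distribution functions are $F_{\rm GUE}(s)$ and $F_{\rm GOE}(2^{2/3}s)$
\cite{J03}.
\qed

\section{Conclusions}
Under assumption (A), neither coherent motion nor disorder in the added terms
changes the large scale fluctuations of stationary single-step growth. The
exponents, the limit distributions and the amplitude in (\ref{eq:scaling}) are
those of the TASEP. Theorem \ref{thm:compare} says more, namely that slowly
varying height observables remain asymptotically diagonal and evolve by the
classical semigroup. Exact solvability entered only through the reference
dynamics.

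The proof relies on the product steady state, and it gives no rate of
convergence. It also does not reach the sharp domain wall or the N\'eel state,
whose densities with respect to $\pi$ are exponentially large. In view of
Corollary \ref{cor:three}(iii) we expect the GUE and GOE Tracy-Widom
distributions for these two states, but this remains open.

\section*{References}
\begin{thebibliography}{99}
\bibitem{KPZ86} Kardar M, Parisi G and Zhang Y-C 1986 {\it Phys. Rev. Lett.}
  {\bf 56} 889
\bibitem{KMH92} Krug J, Meakin P and Halpin-Healy T 1992 {\it Phys. Rev.} A
  {\bf 45} 638
\bibitem{PS00a} Pr\"ahofer M and Spohn H 2000 Statistical self-similarity of
  one-dimensional growth processes {\it Physica} A {\bf 279} 342
\bibitem{PS00b} Pr\"ahofer M and Spohn H 2000 {\it Phys. Rev. Lett.} {\bf 84}
  4882
\bibitem{BR00} Baik J and Rains E M 2000 {\it J. Stat. Phys.} {\bf 100} 523
\bibitem{MQR21} Matetski K, Quastel J and Remenik D 2021 {\it Acta Math.}
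  {\bf 227} 115
\bibitem{DV21} Dauvergne D and Vir\'ag B 2021 The scaling limit of the longest
  increasing subsequence, arXiv:2104.08210
\bibitem{ACH24} Aggarwal A, Corwin I and Hegde M 2024 KPZ fixed point convergence
  of the ASEP and stochastic six-vertex models, arXiv:2412.18117
\bibitem{QS23} Quastel J and Sarkar S 2023 {\it J. Amer. Math. Soc.} {\bf 36}
  251, and its later correction
\bibitem{DZ26} Dauvergne D and Zhang L, Characterization of the directed
  landscape from the KPZ fixed point, arXiv:2412.13032, version of December 2026
\bibitem{LZP19} Ljubotina M, \v{Z}nidari\v{c} M and Prosen T 2019
  {\it Phys. Rev. Lett.} {\bf 122} 210602
\bibitem{R24} Rosenberg E {\it et al} 2024 {\it Science} {\bf 384} 48
\bibitem{TWV12} Temme K, Wolf M M and Verstraete F 2012 {\it New J. Phys.}
  {\bf 14} 075004
\bibitem{JKB20} Jin T, Krajenbrink A and Bernard D 2020 {\it Phys. Rev. Lett.}
  {\bf 125} 040603
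\bibitem{L26} Liu Y, Li D, Lu K, Xu M and Pan L 2026 Kardar-Parisi-Zhang density
  hydrodynamics in a coherent XXZ-ASEP Lindbladian, arXiv:2611.06369
\bibitem{S26} Superdiffusive transport in coherent asymmetric exclusion,
  arXiv:2612.50155
\bibitem{NVZ11} Nachtergaele B, Vershynina A and Zagrebnov V A 2011
  {\it Contemp. Math.} {\bf 552} 161
\bibitem{MM18} Mallein B and Mi{\l}o\'s P 2018 {\it Ann. Inst. H. Poincar\'e
  Probab. Statist.} {\bf 54} 1877
\bibitem{P73} Pr\'ekopa A 1973 {\it Acta Sci. Math. (Szeged)} {\bf 34} 335
\bibitem{Z98} Zaitsev A Yu 1998 {\it ESAIM Probab. Statist.} {\bf 2} 41
\bibitem{CP15} Cator E and Pimentel L P R 2015 {\it Stoch. Proc. Appl.}
  {\bf 125} 538
\bibitem{BBS20} Bal\'azs M, Busani O and Sepp\"al\"ainen T 2020
  {\it Forum Math. Sigma} {\bf 8} e46
\bibitem{J00} Johansson K 2000 {\it Commun. Math. Phys.} {\bf 209} 437
\bibitem{LR10} Ledoux M and Rider B 2010 {\it Electron. J. Probab.} {\bf 15} 1319
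\bibitem{S18} Sepp\"al\"ainen T 2018 The corner growth model with exponential
  weights {\it Proc. Sympos. Appl. Math.} {\bf 75} 133
\bibitem{Sh23} Shen X 2023 Independence property of the Busemann function in
  exactly solvable KPZ models, arXiv:2308.11347
\bibitem{EP20} Essler F H L and Piroli L 2020 {\it Phys. Rev.} E {\bf 102} 062210
\bibitem{Q92} Quastel J 1992 {\it Commun. Pure Appl. Math.} {\bf 45} 623
\bibitem{PS04} Pr\"ahofer M and Spohn H 2004 {\it J. Stat. Phys.} {\bf 115} 255
\bibitem{CFS18} Chhita S, Ferrari P L and Spohn H 2018 {\it Ann. Appl. Probab.}
  {\bf 28} 1573
\bibitem{J03} Johansson K 2003 {\it Commun. Math. Phys.} {\bf 242} 277
\end{thebibliography}

\end{document}
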